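# Degree-Constrained Bottleneck Network Design: Extending Fleischner's Theorem to Higher Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-node-connected spanning networks under two design objectives: the node degrees and the largest cost of an edge. Edge costs obey the triangle inequality. Ravi, Marathe, Ravi, Rosenkrantz and Hunt constructed $k$-regular $k$-connected networks whose largest edge cost is within a factor $3\lceil k/2\rceil$ of optimal. We ask whether this factor must grow with $k$, and show that it need not. Let $k\ge3$ and let $G$ be a $k$-connected graph on $n$ nodes. We prove that the square of $G$ has a $k$-connected spanning subgraph of maximum degree at most $k+1$. If $kn$ is even, the cube of $G$ has a $k$-regular $k$-connected spanning subgraph. For $k=3$ the square suffices here too, which is the analogue of Fleischner's theorem for 3-connected graphs. The proofs give polynomial-time approximation algorithms with ratio 2 when all degree bounds exceed $k$, ratio 3 for $k$-regular networks, and ratio 2 for cubic networks. Both ratios of 2 are best possible unless P = NP.

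*Keywords:* Approximation algorithms, Network design, Bottleneck problems, Powers of graphs, Splitting off.

# 1 Introduction and Motivation

A network that must survive any $k-1$ node failures needs at least $k$ links at every node. When ports are scarce, the designer would like to use no more than that. The designer may also care about the longest link, which determines the range that a transmitter must have. These two goals conflict, since the short links may all meet at a few central nodes.

Ravi et al. [16, Theorem 6.2] considered this situation for metric costs. They take a tour of small bottleneck cost and join each node to its nearest nodes along the tour. The longest edge then costs at most $3\lceil k/2\rceil$ times the longest edge of a minimum spanning tree. Measured against a spanning tree, a factor linear in $k$ is unavoidable, as equally spaced points on a line show. But that example is equally bad for every $k$-connected network, whatever its degrees. This suggests the following question.

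*By how much must the longest edge of a $k$-connected network grow when its degrees are forced down to $k$?*

For $k=2$ the answer is a factor of two, by Fleischner's theorem that the square of a 2-connected graph is Hamiltonian [8]. We show that the factor is at most three for every $k$. It is exactly two for $k=3$, and also for every $k$ when one spare port per node is allowed.

Section 2 defines the problems, Section 3 states the results, and Section 4 reviews earlier work. Section 5 develops the splitting-off tools and treats degree $k+1$. Section 6 treats regular networks. Section 7 proves the hardness results, and Section 8 lists open questions.

# 2 Basic Definitions and Problem Formulations

Graphs are simple unless called multigraphs. By $k$-connected we mean $k$-node-connected. The power $G^p$ joins all pairs of nodes at distance at most $p$ in $G$. For a node set $A$, let $N(A)$ be the set of its neighbors outside $A$, and let $N[A]=A\cup N(A)$. Two disjoint sets are *adjacent* if an edge joins them.

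We use the problem notation of [16]. An instance of (N-DEGREE, E-BOTTLENECK-COST, $k$-CONNECTED) is a complete graph on $n>k$ nodes, with edge costs obeying the triangle inequality and a bound $d(v)$ at each node. The goal is a $k$-connected spanning subgraph that obeys the bounds and minimizes the largest edge cost. In the U-DEGREE version all bounds are equal. Our algorithms obey the bounds exactly.

In a $k$-connected graph, the *excess* of a node is its degree minus $k$. A node is *low* if its excess is zero and *high* otherwise. A node set is *even* or *odd* according to its total excess.

# 3 Summary of Results

## 3.1 Hardness Results

Unless P = NP, no polynomial-time algorithm has ratio below 2 in either of the following cases.

1. (N-DEGREE, E-BOTTLENECK-COST, $k$-CONNECTED), for any fixed $k\ge3$, with all bounds at least $k+1$.
2. (U-DEGREE, E-BOTTLENECK-COST, 3-CONNECTED) with degree bound 3.

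## 3.2 Approximation Algorithms

**Theorem 3.1** *Let $k\ge3$ and let $G$ be a $k$-connected graph on $n$ nodes. Each of the following exists and can be found in time polynomial in $n$.*

1. *A $k$-connected spanning subgraph of $G^2$ with maximum degree at most $k+1$. If $n\ge2k$, its total cost under any metric is at most that of $G$.*
2. *If $k=3$ and $n$ is even, a cubic 3-connected spanning subgraph of $G^2$.*
3. *If $kn$ is even, a $k$-regular $k$-connected spanning subgraph of $G^3$.*

The parity conditions are necessary. The square cannot be replaced by $G$ itself, as $K_{k,n-k}$ shows for large $n$.

**Corollary 3.2** *For $k\ge3$, the problem (N-DEGREE, E-BOTTLENECK-COST, $k$-CONNECTED) has a polynomial-time approximation algorithm with ratio*

1. *2, if all bounds are at least $k+1$;*
2. *2, if $k=3$, $n$ is even and all bounds are at least 3;*
3. *3, if $kn$ is even and all bounds are at least $k$.*

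*These ratios hold even against the optimum without degree bounds.*

**Proof:** Let $\beta$ be the least value such that the edges of cost at most $\beta$ form a $k$-connected spanning graph $G$. This is the optimum without degree bounds. Edges of $G^p$ cost at most $p\beta$. Apply Theorem 3.1. □

# 4 Related Work

Parker and Rardin [15] used Fleischner's theorem to obtain ratio 2 for the bottleneck TSP. Hochbaum and Shmoys [11] made powers of threshold graphs into a general method, which Corollary 3.2 follows. Říha [17] gave a short proof of Fleischner's theorem, and Alstrup et al. [1] gave a linear-time algorithm. As in those proofs, we first correct parities and then shortcut, with at most two edges at each node reserved.

The square of a $k$-connected graph is $k$-tough [5], so it has a $k$-factor when $kn$ is even [7]. That factor need not be connected. Connected even factors in squares are studied in [6].

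For *total* metric cost, Bienstock, Brickell and Monma [2] reduced degrees to $k+1$ by splitting off edges at one or two nodes at a time. Chan, Fung, Lau and Yung [3] obtained $k$-regular networks with a ratio independent of $k$. These procedures may shortcut an edge repeatedly, and they do not provide bottleneck guarantees. For general costs with violated degree bounds, see [9]. To our knowledge, the best previous bottleneck ratio for general $k$ is the $3\lceil k/2\rceil$ of [16]. That construction also bounds the total cost, which Parts 2 and 3 of Theorem 3.1 do not.

Lemma 5.2 is due to Mader [14]. Lemmas 5.4 and 5.5 are versions of the splitting-off theorem of [2] in which prescribed edges must be left alone. Their uncrossing arguments are in the style of [4, 12]. The parity correction in Section 6 extends Mader's argument on cycles of critical edges to cycles that contain low nodes.

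# 5 Networks of Degree at Most $k+1$

## 5.1 High Level Description

If $n<2k$, then $G^2$ is complete. Harary's $k$-connected graph with $\lceil kn/2\rceil$ edges [10] then proves Theorem 3.1. So in Sections 5 and 6 we assume $k\ge3$ and $n\ge2k$.

We maintain a $k$-connected graph $F$ on the node set $V$ of $G$, starting with $F=G$. Each original edge has *length* 1. A new edge that shortcuts a path receives the length of that path. Thus lengths are upper bounds on distances in $G$.

To *split* two nonadjacent neighbors $u,w$ at $x$ is to replace $xu$ and $xw$ by $uw$. The pair is *splittable* if the result is $k$-connected. We keep lengths small by protecting certain edges from being split.

## 5.2 Cuts of an Edge

A *separation* is a partition $(X,S,Y)$ of $V$ with $X,Y$ nonempty and no edge between them. It is *small* if $|S|<k$. Since $F$ has no small separation,
$$|N(A)|\ge k\quad\text{whenever }A\neq\emptyset\text{ and }N[A]\ne V.\tag{1}$$

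Fix a node $x$. For $A\subseteq V-x$ put
$$\Gamma(A)=N(A)-x,\qquad \varphi(A)=|\Gamma(A)|+|A\cap N(x)|.$$
The inequality $|\Gamma(A)|+|\Gamma(B)|\ge|\Gamma(A\cap B)|+|\Gamma(A\cup B)|$ holds node by node. Hence $\varphi$ is submodular, and equality forces $\Gamma(A)\cap B\subseteq\Gamma(A\cap B)$.

**Lemma 5.1** *For nonempty $A\subseteq V-x$ we have $\varphi(A)\ge k$. If $\varphi(A)<\deg(x)$, then $|\Gamma(A)|\ge k-1$.*

**Proof:** If $\varphi(A)<\deg(x)$, some neighbor of $x$ lies outside $N[A]$, and (1) gives both claims. Otherwise $\varphi(A)\ge\deg(x)\ge k$. □

A *$j$-set at $x$* is a set $A\subseteq V-x$ with $|\Gamma(A)|=k-1$ and $|A\cap N(x)|=j$. A *cut* of an edge $xu$ is a small separation $(X,S,Y)$ of $F-xu$, written with $x\in X$ and $u\in Y$. An edge is *critical* if it has a cut. By Lemma 5.1, $S=\Gamma(Y)$ and $Y$ is a 1-set at $x$. Conversely, every 1-set gives a cut. Every edge at a low node is critical.

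**Lemma 5.2 (Mader [14])** *Let $x$ be high.*

1. *The union of two intersecting 1-sets at $x$ is a 1-set.*
2. *If $(X,S,Y)$ and $(X',S',Y')$ are cuts of distinct edges $xu$ and $xu'$, then $Y\cap Y'=\emptyset$ and $|Y|<|X'|$.*

**Proof:** In Part 1 the union has $\varphi\le k<\deg(x)$, so Lemma 5.1 applies. This also gives $Y\cap Y'=\emptyset$.

It remains to show $|Y\cap S'|\le|S\cap X'|$, since $X'$ contains $Y\cap X'$, $S\cap X'$ and $x$. Suppose this fails. Then $W=(S\cap X')\cup(S\cap S')\cup(X\cap S')$ has at most $k-2$ nodes. The set $(X\cap X')-x$ has all its neighbors in $W+x$, so it is empty by (1). Then $N(x)\subseteq W\cup\{u,u'\}$, and $x$ is low, a contradiction. □

Applying Part 2 around a cycle gives a strictly decreasing cyclic sequence. So no cycle consists only of high nodes and critical edges. This is Mader's theorem.

For a high node $x$ and a neighbor $u$, let $A_u$ be the largest 1-set at $x$ containing $u$. If $xu$ is not critical, let $A_u=\{u\}$. These sets are pairwise disjoint, and minimum-cut computations find them.

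**Lemma 5.3** *Let $x$ be high and let $u\in N(x)$.*

1. *If $t\notin N[A_u]$, then $F-xu+ut$ is $k$-connected.*
2. *If $xu$ is critical, there is $t\in N(x)-u$ such that $A_t$ and $A_u$ are not adjacent.*

**Proof:** A small separation of $F-xu+ut$ is a cut $(X,S,Y)$ of $xu$ with $t\in Y\cup S\subseteq N[A_u]$. This proves Part 1. For Part 2, the $k-1$ nodes of $\Gamma(A_u)$ miss one of the at least $k$ other sets $A_t$. □

## 5.3 Nodes with No Splittable Pair

**Lemma 5.4** *Let $\deg(x)\ge k+2$, let $a\in N(x)$, and suppose that no pair in $R=N(x)-a$ is splittable. Then $R$ has a partition into sets $K$ and $Q$ with the following properties.*

1. *$Q$ is a clique, and no edge from $x$ to $Q$ is critical.*
2. *If $|K|\ge3$, there is a $k$-element set $T\supseteq Q+x$ such that the nodes of $K$ lie in distinct components of $F-T$. These components contain no other neighbor of $x$.*

**Proof:** Call distinct $u,w\in R$ *linked* if $A_u$ and $A_w$ are not adjacent.

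*A linked pair lies in a 2-set.* Split the pair and take a small separation $(X,S,Y)$ of the result. We have $x\notin S$, since otherwise it would be a separation of $F$. Say $x\in X$. In $F$ we have $\Gamma(Y)\subseteq S$ and $Y\cap N(x)\subseteq\{u,w\}$. By Lemma 5.1, $\Gamma(Y)=S$ and $Y$ is a 1-set or a 2-set. If it is a 1-set, say containing $u$, then $w\in S$. This makes $A_u$ and $A_w$ adjacent. So $Y$ is a 2-set.

The union of a 2-set with a 1-set that meets it has $\varphi\le k+1$, so it is again a 2-set. Hence each linked pair $u,w$ lies in a 2-set $P_{uw}$ that contains $A_u\cup A_w$ and is disjoint from every other $A_v$.

*Linkage is transitive.* Suppose $w$ is linked to both $u$ and $v$. Put $P=P_{uw}$ and $P'=P_{wv}$. By Lemma 5.1, any set containing three neighbors of $x$ has $\varphi\ge k+2$. Thus $\varphi(P\cup P')=k+2$ and $\varphi(P\cap P')=k$, and submodularity holds with equality. So $P\cap P'$ is a 1-set and equals $A_w$. A node of $A_v$ adjacent to $A_u$ would lie in $\Gamma(P)\cap P'\subseteq\Gamma(A_w)$, which is impossible. Hence $u$ and $v$ are linked.

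By symmetry, $P_{uv}$ meets $P$ in the 1-set $A_u$ and meets $P'$ in the 1-set $A_v$. Submodularity for $P\cup P'$ and $P_{uv}$ gives $\varphi(A_u\cup A_v)\le k+1$. Since $A_u$ and $A_v$ are not adjacent,
$$\Gamma(A_u)=\Gamma(A_v).\tag{2}$$

So $R$ falls into classes of mutually linked nodes. Let $Q$ consist of the nodes $q$ that form a class alone and for which $xq$ is not critical. Then $Q$ is a clique. Let $K_1,\dots,K_m$ be the other classes, and put $\kappa_i=|K_i|$. Let $P_i=P_{uw}$ if $K_i=\{u,w\}$, and let $P_i=\bigcup_{u\in K_i}A_u$ otherwise. In all cases $|\Gamma(P_i)|=k-1$.

If $m=0$, take $K=\emptyset$. If $m=1$, take $K=K_1$ and $T=\Gamma(P_1)+x$. Then $Q\subseteq T$. When $|K|\ge3$, equation (2) shows that each $A_u$ with $u\in K$ is a union of components of $F-T$. It is a single component, since by (1) every component is adjacent to $x$.

*The case $m\ge2$ is impossible.* Put $\rho=|R|\ge k+1$. The set $\Gamma(P_i)$ meets each of the $\rho-\kappa_i$ sets $A_v$ with $v\in R-K_i$. After one node is counted in each, the number of nodes left over is
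$$s_i=k-1-(\rho-\kappa_i),\qquad 0\le s_i\le\kappa_i-2.$$
For $Z=\bigcup_iP_i$ we get
$$|\Gamma(Z)|\le|Q|+\sum_i s_i=\rho-m(\rho-k+1)\le k-3.\tag{3}$$
By (1), $N[Z]=V$. In particular $a\in\Gamma(P_i)$ for some $i$, say $i=1$. Then $s_1\ge1$ and $\kappa_1\ge3$. So $P_1$ is a union of sets $A_u$ and is disjoint from the other $P_i$.

Now let $Y$ be a 1-set $A_u$ with $u\notin K_j$, or let $Y=P_i$ with $\kappa_i=2$ and $j=1$. Put $h=|Y\cap R|$ and $Y'=Y-\Gamma(P_j)$. We have $|Y\cap\Gamma(P_j)|\le s_j+h$. Also $|\Gamma(Y)-P_j|\le k-1-\kappa_j$, because $Y$ is adjacent to $A_v$ for every $v\in K_j$. Therefore $|\Gamma(Y')|\le k-3+h$.

For $h=1$ this gives $\varphi(Y')<k$, so $Y'$ is empty. Thus $A_u\subseteq\Gamma(P_j)$ for all $u\in R-K_j$; when $xu$ is not critical this is immediate. For $h=2$ it follows that $Y'$ contains no neighbor of $x$. Again $\varphi(Y')<k$ and $Y'$ is empty.

Consequently $P_1\subseteq\Gamma(P_2)$, and $P_i\subseteq\Gamma(P_1)$ for all $i>1$. So the sets $\Gamma(P_j)$ cover $V-x$. Each contains $R-K_j$ and has $s_j$ nodes outside $R$. By (3),
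$$n-1\le\rho+\sum_j s_j\le 2\rho-2(\rho-k+1)=2k-2.$$
This contradicts $n\ge2k$. □

## 5.4 Separators with Many Components

In this subsection $T$ is a set of $k$ nodes and $F-T$ is disconnected. By (1), every node of $T$ is adjacent to every component of $F-T$.

**Lemma 5.5** *Suppose $F-T$ has at least $\max\{k,4\}$ components, among them $C_1,C_2,C_3$. Let $x,y\in T$ be distinct nodes of degree at least $k+2$. Suppose $u_1$ is the only neighbor of $x$ in $C_1$. Let $u_2\in C_2$ be a neighbor of $x$, and let $q_2\in C_2$ and $q_3\in C_3$ be neighbors of $y$. Then splitting $u_1,u_2$ at $x$ and $q_2,q_3$ at $y$ gives a $k$-connected graph $F'$.*

**Proof:** Write $N'$ for neighborhoods in $F'$. The components of $F'-T$ are $C_1\cup C_2\cup C_3$ and the remaining old components. There are at least two of them, and each is adjacent in $F'$ to every node of $T$.

We first show that $|N'(A)|\ge k$ for all nonempty $A\subseteq V-T$. We may assume that $A$ is connected in $F'$ and lies in $C_1\cup C_2\cup C_3$. Suppose $|N'(A)|<k$.

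If $A$ meets $C_1$, then $N'(A)\supseteq N(A\cap C_1)-x$. By (1) these two sets are equal, and $u_1\in A$. So $N'(A)$ avoids $C_2\cup C_3$, which forces $C_2\cup C_3\subseteq A$. But then $x\in N'(A)$, a contradiction. Symmetrically, $A$ avoids $C_3$. So $A\subseteq C_2$. If $A$ loses the neighbor $x$, it gains $u_1$. If it loses $y$, it gains $q_3$. Hence $|N'(A)|\ge|N(A)|\ge k$, a contradiction.

Now let $(X,S,Y)$ be a small separation of $F'$. Both $X$ and $Y$ meet $T$, by what we just proved. Some component of $F-T$ avoids $S$, so $T-\{x,y\}$ does not meet both sides. Say $X\cap T\subseteq\{x,y\}$.

Suppose $X\cap T$ is a single node $w$. Since $w$ has degree at least $k$, the set $X-w$ is nonempty. A component $A$ of $F'[X-w]$ has $N'(A)=S+w$. Thus $S$ meets at most one component of $F'-T$. Any other component joins $X$ to $Y$, a contradiction.

Suppose $X\cap T=\{x,y\}$. Every component of $F-T$ other than $C_2$ is adjacent in $F'$ to both $X\cap T$ and $Y\cap T$. Hence there are exactly $k\ge4$ components, and $S$ consists of one node from each except $C_2$. For any component $C$, the set $X\cap C$ has at most three neighbors in $F$, so it is empty. Thus $X=\{x,y\}$. Since $x$ has no neighbor in $C_1$ in $F'$, its degree is at most $k-1$, a contradiction. □

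**Lemma 5.6** *Suppose $F-T$ has at least $k-1$ components. If deleting some edges inside $T$ leaves the minimum degree at least $k$, then it leaves the graph $k$-connected.*

**Proof:** Let $(X,S,Y)$ be a small separation of the result. A deleted edge joins $X$ to $Y$, so both sides meet $T$. Hence $S$ consists of one node from each of exactly $k-1$ components. Say $|X\cap T|\le|Y\cap T|$. Then $|X\cap T|+1<k$, so (1) gives $X\subseteq T$.

If also $Y\subseteq T$, then $n=2k-1$. Otherwise (1) gives $|Y\cap T|+1\ge k$, so $X$ is a single node of degree less than $k$. Both cases are excluded. □

## 5.5 The Algorithm and its Performance Guarantee

**Proof of Theorem 3.1, Part 1:** Delete edges until all remaining edges are critical. The set $H$ of high nodes now induces a forest. Order $H$ so that each node has at most one earlier neighbor in $H$. An edge at $v\in H$ is *foreign* at $v$ if it has length 2 or leads to an earlier node of $H$.

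We keep at most one foreign edge at each node of $H$. Splitting two edges that are not foreign at their common node preserves this property. Indeed, each of these edges is foreign at its other end if that end is in $H$. The new edge has length 2.

While some node $x$ has degree at least $k+2$, do the following.

1. Let $xa$ be its foreign edge, or any of its edges if there is none.
2. If some pair in $N(x)-a$ is splittable, split it.
3. Otherwise apply Lemma 5.4. All edges are critical, so $Q=\emptyset$ and $|K|\ge k+1$. If $a\in T$, let $y=a$. If $a\notin T$, then $F-T$ has at least $k+2$ components, and we take any $y\in T-x$. In both cases $\deg(y)\ge k+2$. Among the components that meet $K$, choose $C_2$ and $C_3$ to which $y$ has non-foreign edges, and a third one $C_1$. Split at $x$ and $y$ as in Lemma 5.5.
4. Delete edges until all remaining edges are critical.

Each iteration reduces the number of edges, and no degree increases. By the triangle inequality, the total cost does not increase either. □

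# 6 Regular Networks

## 6.1 High Level Description

Splitting changes a degree by two, so we must first make every excess even. The following proposition does this while leaving most edges at each high node available for splitting. Throughout this section $kn$ is even, so $V$ is an even set.

**Proposition 6.1** *One can find in polynomial time a $k$-connected graph $F$ on $V$ with all lengths at most 2 and all excesses even. One can also assign to each high node a* host, *which is a node or a dummy symbol, so that the following hold.*

- *(H1) The high nodes can be ordered so that each high host precedes the nodes that it hosts.*
- *(H2) An edge of length 1 between high nodes joins a node to its host. An edge of length 2 between high nodes joins two nodes with the same host.*
- *(H3) Each high node has at most two* foreign *edges. An edge is foreign at $v$ if it has length more than 1, or if it joins $v$ to its host and that host is high.*

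We prove the proposition in Sections 6.2 and 6.3, by repeatedly breaking $V$ into smaller even pieces. Sections 6.4 and 6.5 then remove the excess.

## 6.2 Plans and Lifts

Call edges of length 1 *short* and edges of length 2 *long*. A *plan* consists of a $k$-connected graph $F$ with only short and long edges, and a family of disjoint node sets called *regions*. Each region has a *root*, and each root has a host. Nodes in no region are *free*. We require the following.

- (P1) Each region is even and induces a connected subgraph. Free nodes are low.
- (P2) The host of a root $r$ is the dummy symbol, a free node, or a node that forms a region alone and became a root before $r$.
- (P3) An edge with an end in a region $U$ is *ordinary* if it is short and its other end is in $U$ or free. Every other edge with an end in $U$ joins the root $r$ of $U$ to a node outside $U$, and is one of:
  - (a) a short edge to the host of $r$;
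  - (b) a long edge to a free node, or to a root with the same host as $r$;
  - (c) only when $U=\{r\}$, a short edge to a root whose host is $r$.

  At most two edges at $r$ are of kinds (a) and (b).

Initially $F=G$ and $V$ is the only region, with any root and the dummy host. A plan whose regions are single nodes proves Proposition 6.1. So it suffices to show how to reduce the number of edges inside regions.

Fix a region $U$ with root $r$ and $|U|\ge2$. We will delete only ordinary edges with an end in $U$, so other regions are unaffected. The node $r$ will either remain a root with the same host or become free.

A *branch* at $c\in U$ is a component of $F[U]-c$ that does not contain $r$. Consider a collection of branches at $c$, an even number of which are odd. To *detach* them, make each a region with host $c$, rooted at a neighbor of $c$. Then pair up the odd ones, and join the roots in each pair by a long edge. All the new regions are even. They satisfy (P3) if $c$ becomes free. They also satisfy it if $c=r$ becomes a region alone and has just one edge to each branch.

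The next lemma makes an odd set even by giving an extra edge to a low node next to it.

**Lemma 6.2** *Let $c\neq r$ be a low node that is in $U$ or free. Let $D\subseteq U-\{r,c\}$ be odd, connected and adjacent to $c$, with $N(D)\cap U\subseteq N[c]$. Then there are a node $t\notin N[c]$ and a $k$-connected graph $F^c$, called the* lift *of $c$, of one of two types.*

- *Type I: $t\in D$ and $F^c=F+ct$.*
- *Type II: $t$ is free and $F^c=F+ct-zt$. Here $z\in D\cap N(c)$ has odd excess, and the sets $A_t$ and $A_c$ at $z$ are not adjacent.*

*The edge $ct$ is long, and $D$ is even and connected in $F^c$. If $c'\notin D$ is a neighbor of $c$ in $F$, then every cut of $cc'$ in $F^c$ is a cut in $F$, and $t$ is not on the side of $c'$.*

**Proof:** All edges meeting $D$ are ordinary. If $D\not\subseteq N(c)$, take $t$ at distance two from $c$ in $F[D+c]$.

Otherwise take $z\in D$ of odd excess. The edge $zc$ is critical because $c$ is low. Part 2 of Lemma 5.3 supplies $t$, and Part 1 shows that $F^c$ is $k$-connected. Since $t\notin N[c]$, we have $t\notin U$, so $t$ is free.

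In $F^c$ the node $t$, and in Type II also $z$, is a neighbor of $c$ other than $c'$. So neither is on the side of $c'$, and restoring $zt$ preserves the cut. □

Whenever we use a lift, $c$ will lose another edge and end up free. The set $D$ then becomes a region with host $c$. Its root is $t$ in Type I and is arbitrary in Type II.

## 6.3 Reducing a Region

We apply the first of the following cases that holds.

**Case 1: some low node $c\in U$ has an even number of odd branches.** Detach its branches and make $c$ free. What remains of $U$, if anything, is connected and even.

A low root always falls under this case. So from now on $r$ is high, and every low node of $U$ has an odd number of odd branches.

**Case 2: $r$ lies on a cycle of $F[U]$.** Let $B$ be a 2-connected block of $F[U]$ containing $r$. Choose a cycle $C$ in a minimally 2-connected spanning subgraph of $B$. For each edge $cc'$ of $C$, the graph $B-\{c,c'\}$ is connected. Otherwise the subgraph would contain two disjoint $c$–$c'$ paths avoiding this edge, contrary to its minimality.

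For each low node $c$ of $C$, fix an odd branch $D_c$ and a lift, with node $t_c$. Branches at distinct nodes of $B-r$ are disjoint from each other and from $B$, and they are not adjacent to each other. For each edge $e=cc'$ of $C$ we make the following test.

- *At most one end has a lift of Type II.* Perform the lifts at the low ends of $e$, if any, and delete $e$.
- *Both ends have lifts of Type II*, with nodes $z\in D_c$ and $z'\in D_{c'}$. Try the three graphs
$$F+cz'-cz,\qquad F+c'z-c'z',\qquad F+cz'+c'z-cc'.$$
The added edges are long.

The test *succeeds* if it produces a $k$-connected graph. In that graph each low end $c$ of $e$ is still low, and $D_c$ is even. Make each such $c$ free and detach its other branches. Make $D_c$ a region with host $c$, rooted at the end of its new long edge if it has one.

The rest of $U$ contains $r$ and is connected, by the choice of $C$. It is even because $V$ and all other regions are even. So a successful test gives a new plan.

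**Claim 6.3** *The test succeeds for some edge of $C$.*

**Proof:** We first show that a failed test on $e=cc'$ gives a cut $(X,S,Y)$ of $e$ in $F$, with $c\in X$ and $c'\in Y$, such that
$$t_c\notin Y\ \text{ if $c$ is low},\qquad t_{c'}\notin X\ \text{ if $c'$ is low}.\tag{4}$$

In the first kind of test, the graph is $k$-connected before $e$ is deleted, since a lift of Type I only adds an edge. Take a cut of $e$ in that graph and apply Lemma 6.2.

In the second kind, the failure of the third graph gives a cut $(X,S,Y)$ of $cc'$ in $F+cz'+c'z$. The failure of the first graph gives a cut $(X_1,S_1,Y_1)$ of $cz$ in $F+cz'$, with $c\in X_1$. Both are cuts in $F+cz'$, where $c$ is high. So $Y\cap Y_1=\emptyset$ by Lemma 5.2.

In $F$, the set $X_1$ is a 1-set at $z$. Hence $X_1\cup S_1\subseteq N[A_c]$, where $A_c$ is taken at $z$. The choice of $t_c$ now gives $t_c\in Y_1$, and so $t_c\notin Y$. Symmetrically, $t_{c'}\notin X$. This proves (4).

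Suppose every test fails. Write $C=c_1c_2\cdots c_\ell$, with indices taken cyclically. Let $(X_i,S_i,Y_i)$ be the cut obtained for $c_ic_{i+1}$, with $c_{i+1}\in Y_i$. If $c_i$ is high, Lemma 5.2 gives $|Y_i|<|Y_{i-1}|$. If $c_i$ is low, then by (4) both cuts at $c_i$ remain cuts in $F+c_it_{c_i}$. There $c_i$ is high, so the same inequality holds. These inequalities cannot all hold around a cycle. □

**Case 3: every branch at $r$ is joined to $r$ by a single edge.** The end of that edge will be the root when the branch is detached.

If $r$ has even excess, detach all its branches and make $\{r\}$ a region. Otherwise choose an odd branch $D$, joined to $r$ by the edge $rw$. Let $L$ be the set of nodes other than $w$ joined to $r$ by ordinary edges. Then
$$|L|\ge\deg(r)-3\ge k-2.$$
In the following subcases, the sets $A_u$ are taken at $r$.

(i) If $rw$ is not critical, delete it.

(ii) Otherwise, if $w\notin N[A_u]$ for some $u\in L$, replace $ru$ by the long edge $uw$. Lemma 5.3 shows that this keeps $F$ $k$-connected.

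After (i) or (ii), make $\{r\}$ a region. Make $D$ a region with root $w$ and host $r$, and detach the other branches. In (ii), the node $u$ is either free or a new root with host $r$. In the latter event it has exchanged an edge of kind (a) for one of kind (b). So (P3) holds.

(iii) In the remaining subcase, $S=\Gamma(A_w)$ has $k-1$ nodes and $w\in N(A_u)$ for every $u\in L$. Each such $A_u$ meets $S$, so $|L|\le k-1$. Since $r$ has odd excess, $\deg(r)=k+1$.

**Claim 6.4** *In subcase (iii), $A_c=\{c\}$ for some $c\in L+w$.*

**Proof:** Suppose not. Then all these sets are 1-sets with at least two nodes. By (1), $N(A_w-w)=S+w$, so every node of $S$ has a neighbor in $A_w-w$. Hence for each $u\in L$, the $k$-element set $N(A_u)$ has at least two nodes in $A_w$.

If $A_u\cap S$ were a single node $s$, then $N(A_u-s)\subseteq(N(A_u)-A_w)+s$. This set has fewer than $k$ nodes and omits $w$, contrary to (1). So each $A_u$ contains two nodes of $S$, and $2(k-2)\le k-1$.

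Thus $k=3$, and $S\subseteq A_u$ for the unique $u\in L$. But then $N(A_u\cup A_w)=\{r\}$, while $r$ has other neighbors. This contradicts (1). □

Take $c$ as in the claim. If $c=w$, then $w$ is low, and we lift it using one of its odd branches. If $c\in L$, then $c$ is adjacent to $w$. So $c$ lies in no other branch and is free, and we lift it using $D$. In both events we then delete $rc$.

The result is $k$-connected. Indeed, by Lemma 6.2 a cut of $rc$ in $F^c$ would be a cut in $F$ with $t$ not on the side of $r$. But the only cut of $rc$ in $F$ has $\{c\}$ as one side and $N(c)-r$ as its separator, and $t\notin N[c]$.

Both $r$ and $c$ are now low, and we make them free. The set used for the lift becomes a region. Detach the other branches at $r$ and, if $c=w$, the other branches at $w$.

Every case reduces the number of edges inside regions and takes polynomial time. This proves Proposition 6.1. □

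## 6.4 Cubic Networks

We use two classical results.

- *Tutte [18].* Replace a node of a 3-connected graph by two adjacent nodes, and divide its edges between them so that both have degree at least 3. The result is 3-connected.
- *Lovász [13, Problem 6.53].* Let $s$ be a node of even degree in a multigraph. Suppose any two other nodes are joined by $\lambda\ge2$ edge-disjoint paths. Then the edges at $s$ can be paired and split off so that, after $s$ is removed, the multigraph is $\lambda$-edge-connected. A suitable pairing can be found one pair at a time by minimum-cut computations.

**Proof of Theorem 3.1, Part 2:** Take $F$ from Proposition 6.1. At each high node $x$ keep two edges, including all foreign ones. Move the other edges to a new node $x^*$, and join $x^*$ to $x$. By Tutte's result the graph stays 3-connected. Every node of $V$ now has degree 3, and every $x^*$ has even degree.

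By (H2), each edge between high nodes is foreign at one end at least. So the new nodes are pairwise nonadjacent. All neighbors of $x^*$ are within distance 1 of $x$ in $G$.

Apply Lovász's result at each $x^*$ in turn. We obtain a cubic 3-edge-connected multigraph on $V$ whose edges join nodes at distance at most 2 in $G$. Such a multigraph on at least four nodes is simple and 3-connected. □

## 6.5 Higher Connectivities

**Proof of Theorem 3.1, Part 3:** By Part 2 we may assume $k\ge4$. Start from Proposition 6.1. We now allow edges of length 3, keep all excesses even, and maintain (H1)–(H3). Call the high nodes with a common host a *family*.

The algorithm works in rounds. Between rounds we also maintain the following.

- (H4) A family with a high host has no incident edge of length 3. In any other family, at most one member has such an edge, and it has only one.

To begin a round, choose a family whose host is not high. One exists by (H1). Let $x$ be its member with an edge of length 3, or any member if there is none. Let $xa$ be a longest edge at $x$. All other edges at $x$ have length 1, except for at most one edge $xb$ of length 2.

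Repeat the following until $x$ is low. If some pair in $R=N(x)-a$ is splittable, split it. Otherwise take $K$ and $Q$ from Lemma 5.4.

We have $|Q|\le2$. To see this, note that the nodes of $Q$ are high. Each is hosted by $x$, except possibly $b$, which has the same host as $x$. If $|Q|\ge3$, take a node of $Q$ hosted by $x$. Its edges to $x$ and to two other nodes of $Q$ are all foreign at it, contrary to (H3).

Thus $|K|\ge k-1\ge3$, and Lemma 5.4 supplies $T$. There are two possibilities.

- *$|Q|=2$.* Delete the three edges of the triangle $Q+x$. Its nodes have degree at least $k+2$, so Lemma 5.6 applies.
- *$|Q|\le1$.* Then $|K|\ge k$, and $T-x$ contains a high node $y$. Take the node of $Q$ if there is one. Otherwise $|K|\ge k+1$ and every node of $T$ is high. At least four components meet $K$, so $y$ has non-foreign edges to two of them. Call these $C_2$ and $C_3$, and let $C_1$ be a third. Split at $x$ and $y$ as in Lemma 5.5.

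We check the invariants. Every operation preserves parities and leaves $xa$ in place. Each edge that is split is foreign at its other end if that end is high, so (H3) is preserved. A new edge of length 2 between high nodes joins two nodes hosted by the node at which we split. So (H2) is preserved.

An edge of length 3 is created at most once in the round, when $xb$ is split with some edge $xu$. If $b$ is high, it belongs to the family of $x$, which $x$ leaves by the end of the round. If $u$ is high, it belongs to the family hosted by $x$, which had no edge of length 3. So (H4) holds at the end of the round.

Each operation reduces the number of edges. The algorithm ends with every node low and every length at most 3. □

# 7 Hardness Results

In both reductions we construct a graph $J$. We give its edges cost 1 and all other pairs cost 2. These costs obey the triangle inequality. An algorithm with ratio below 2 would decide whether $J$ itself contains a feasible network.

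## 7.1 Hardness for Degree Bounds above $k$

**Theorem 7.1** *Fix $k\ge3$. Unless P = NP, the problem (N-DEGREE, E-BOTTLENECK-COST, $k$-CONNECTED) has no polynomial-time algorithm with ratio below 2, even when all bounds are at least $k+1$.*

**Proof:** Let $H$ be an instance of HAMILTONIAN PATH with at least two nodes. Add a clique $W$ of $k-1$ nodes. For each node $v$ of $H$, add $k-1$ *helpers*, each adjacent to $v$ and to all of $W$. The nodes of $W$ have bound $n$, and all other nodes have bound $k+1$.

A feasible subgraph of $J$ contains all edges at helpers, so it has at most two edges of $H$ at each node. It stays connected when $W$ is removed. Hence it contains a Hamiltonian path of $H$.

Conversely, take a Hamiltonian path of $H$ together with all the added edges. Removing $W$ leaves this graph connected. After removing any other $k-1$ nodes, the surviving helpers and nodes of $W$ form a connected set. Each surviving node of $H$ reaches this set, since it had $k$ disjoint paths to helpers: $k-1$ to its own, and one through a neighbor on the path. □

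## 7.2 Hardness for Cubic Networks

**Theorem 7.2** *Unless P = NP, the problem (U-DEGREE, E-BOTTLENECK-COST, 3-CONNECTED) with bound 3 has no polynomial-time algorithm with ratio below 2.*

**Proof:** We reduce from 3-SAT. Start with a sufficiently large cubic 3-connected graph, the *core*. Each *core node* used below is created by subdividing a different core edge.

For each clause add a 7-cycle $o,s_1,s_2,s_3,s_1',s_2',s_3'$, and join $o$ to a core node. All edges so far are *fixed*.

For each variable add an even cycle of *optional* edges, colored true and false alternately. For an occurrence in position $i$ of a clause, this cycle contains a segment $p,s_i,s_i',p'$, where $p$ and $p'$ are core nodes. The edges $ps_i$ and $s_i'p'$ have the color that satisfies the literal. Extra core nodes are inserted to arrange these parities.

Finally, replace each node on an optional cycle by a triangle of fixed edges. Two corners take one old fixed edge each, and the third corner takes both optional edges. This graph is $J$.

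Every fixed edge has an end of degree 3. So the cubic spanning subgraphs of $J$ consist of all fixed edges and one color class for each variable. They correspond to truth assignments. If a clause is unsatisfied, the edge from its node $o$ to the core is a bridge.

Suppose all clauses are satisfied. Subdividing two distinct edges of a cubic 3-connected graph and joining the two new nodes preserves 3-connectivity [18]. This operation can expand a node into a triangle. Used twice, it can attach a new node to three distinct edges.

For each clause, use it to attach the triangle $o,s_i,s_i'$ of one true literal to the core. Every remaining selected edge joins subdivision points of two distinct edges. For a chord $s_js_j'$ this holds because $s_i$ and $s_i'$ separate its ends on the 7-cycle. Adding these edges and expanding the triangles shows that the selected subgraph is 3-connected. □

# 8 Concluding Remarks

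Under the triangle inequality, the increase in bottleneck cost caused by degree constraints is bounded independently of the connectivity. The factor is two when one spare edge is allowed at each node, and two for cubic networks.

For $k$-regular networks with $k\ge4$ we obtain three, and we do not know whether two is possible. In graph terms, does the square of every $k$-connected graph with $kn$ even have a $k$-regular $k$-connected spanning subgraph? Proposition 6.1 corrects all parities inside the square, for every $k\ge3$. Edges of length 3 arise only because Lemma 5.4 protects one edge at a node rather than two. It would also be interesting to combine our bottleneck guarantees for regular networks with the total-cost guarantee of [3].

# References

[1] S. Alstrup, A. Georgakopoulos, E. Rotenberg and C. Thomassen, "A Hamiltonian Cycle in the Square of a 2-Connected Graph in Linear Time," *Proc. SODA*, 2018.

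[2] D. Bienstock, E. F. Brickell and C. L. Monma, "On the Structure of Minimum-Weight $k$-Connected Spanning Networks," *SIAM J. Discrete Math.*, Vol. 3, 1990.

[3] Y. H. Chan, W. S. Fung, L. C. Lau and C. K. Yung, "Degree Bounded Network Design with Metric Costs," *SIAM J. Computing*, Vol. 40, 2011.

[4] J. Cheriyan, T. Jordán and Z. Nutov, "On Rooted Node-Connectivity Problems," *Algorithmica*, Vol. 30, 2001.

[5] V. Chvátal, "Tough Graphs and Hamiltonian Circuits," *Discrete Math.*, Vol. 5, 1973.

[6] J. Ekstein, P. Holub, T. Kaiser, L. Xiong and S. Zhang, "Star Subdivisions and Connected Even Factors in the Square of a Graph," arXiv:1206.4825, 2012.

[7] H. Enomoto, B. Jackson, P. Katerinis and A. Saito, "Toughness and the Existence of $k$-Factors," *J. Graph Theory*, Vol. 9, 1985.

[8] H. Fleischner, "The Square of Every Two-Connected Graph is Hamiltonian," *J. Combin. Theory Ser. B*, Vol. 16, 1974.

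[9] T. Fukunaga, Z. Nutov and R. Ravi, "Iterative Rounding Approximation Algorithms for Degree-Bounded Node-Connectivity Network Design," arXiv:1203.3578, 2012.

[10] F. Harary, "The Maximum Connectivity of a Graph," *Proc. Nat. Acad. Sci. USA*, Vol. 48, 1962.

[11] D. S. Hochbaum and D. B. Shmoys, "A Unified Approach to Approximation Algorithms for Bottleneck Problems," *J. ACM*, Vol. 33, 1986.

[12] T. Jordán, "On the Optimal Vertex-Connectivity Augmentation," *J. Combin. Theory Ser. B*, Vol. 63, 1995.

[13] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979.

[14] W. Mader, "Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen," *Arch. Math.*, Vol. 23, 1972.

[15] R. G. Parker and R. L. Rardin, "Guaranteed Performance Heuristics for the Bottleneck Traveling Salesman Problem," *Oper. Res. Letters*, Vol. 2, 1984.

[16] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Approximation Algorithms for Degree-Constrained Minimum-Cost Network-Design Problems," *Algorithmica*, Vol. 31, 2001.

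[17] S. Říha, "A New Proof of the Theorem by Fleischner," *J. Combin. Theory Ser. B*, Vol. 52, 1991.

[18] W. T. Tutte, *Connectivity in Graphs*, University of Toronto Press, 1966.
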